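# A SHORT PROOF OF LÉONARD'S THEOREM ON ABSTRACT CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a nonnegative convex function on a vector space $\mathcal U_0$ which vanishes at the origin, has an absorbing domain and does not vanish on a whole line through the origin. Léonard studied the minimization of $\Phi^*(\ell)$ under a weakly closed convex constraint on $T\ell$, where the adjoint of $T$ is one-to-one with values in $\mathcal U_0$. He proved dual equalities, primal attainment when the value is finite and, under an intrinsic core qualification, dual attainment and a representation of the minimizers. We give a short self-contained proof of these results under the same hypotheses. The operator $T$ is viewed as a restriction map, and the optimizers are obtained from three applications of one elementary sandwich lemma.

*Key words and phrases.* Convex minimization, conjugate duality, Hahn–Banach theorem, intrinsic core.

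## 1. Introduction

**1.1. Some motivations.** When a sequence of random vectors obeys a large deviation principle and is conditioned on a rare event, it typically concentrates near the minimizers of the rate function on that event. The rate function is often a convex conjugate $\Phi^*$, and one is led to the problem

$$\text{minimize } \Phi^*(\ell)\ \text{ subject to } T\ell\in C_0,$$

with $T$ linear and $C_0$ convex. Entropy minimization and mass transportation are of this form.

Léonard [3] solved this problem in arbitrary vector spaces. His main result has three parts, Theorems 3.2, 3.3 and 3.4 of [3], which are restated below with their hypotheses as Theorems 2.1, 2.2 and 2.3. Our purpose is to prove all three in a simpler way.

**1.2. Applying the Hahn–Banach theorem.** Under the hypotheses of [3], $T\ell$ is just the restriction of the linear form $\ell$ to a subspace $\mathcal Y_0$ of the space $\mathcal U_0$ on which $\Phi$ is defined. So the problem asks for a linear form which lies below $\Phi+d$, with $d$ as small as possible, and whose restriction lies in $C_0$. This is a Hahn–Banach question.

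We answer it with a sandwich lemma for two convex functions $f$ and $g$. The same lemma does the rest of the work. Below, $\Lambda$ is the restriction of $\Phi$ to $\mathcal Y_0$, and $\mathcal X$ is the dual of $\mathcal Y_0$ for a norm built from $\Lambda$.

| Space | $f$ | $g$ | Outcome |
|---|---|---|---|
| $\mathcal U_0$ or its completion | $\Phi$ or its extension | $-\inf\langle x,\cdot\rangle$ over the constraint set | dual equalities and a primal minimizer |
| $\mathcal Y_0$ | $\Lambda$ | $\Lambda(-\,\cdot)-x$ | $\operatorname{dom}\Lambda^*$ spans $\mathcal X$ |
| $\mathcal X$ | $\Lambda^*$ | indicator of the constraint set | a dual maximizer, under the qualification |

The representation of the minimizers is then the case of equality in the weak duality inequality.

**1.3. Outline of the paper.** The setting and the results are given at Section 2. The sandwich lemma is proved at Section 3, and the theorems at Section 4.

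**1.4. About the literature.** The theorems, the norms and the extended dual problem are due to Léonard [3]. A later version is [4], and applications are developed in [5, 6]. The only proofs of these theorems that we know, those of [3] and [4], use the saddle-point method of [8].

In [3], perturbation functions and Lagrangians are set up for three dual pairings, and the semicontinuity of value functions is established. The proof also needs biconjugation, a subdifferential sum rule, and a comparison between the gauges of a function and of its conjugate, through which the operator $T$ is controlled. None of these steps is needed here. We keep from [3] the elementary bound of Lemma 4.1-(a), the compactness argument for minimizing sequences and the form of estimate (2). The isometry used at Section 2.2 is recorded in [4, (2.3)].

The sandwich lemma is classical. It is the algebraic form of the Fenchel–Rockafellar theorem [7], see for instance [1, Theorem 4.3]. We prove it by means of an auxiliary sublinear functional, as Simons does in [10] for an extension of König's sandwich theorem. Applying Fenchel's theorem on the side of the functions, so that the minimizing measure appears as the multiplier, is a well-known route to the Kantorovich duality [11, Chapter 1]. Lemma 4.3 is an analogue for convex functions of the Grosberg–Krein decomposition [2]. Our contribution is the reduction of the whole of Léonard's result to that one lemma.

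**1.5. Notation and tools.** Vector spaces are real. The algebraic dual of $V$ is $V^\sharp$, and $\langle\cdot,\cdot\rangle$ denotes any pairing, in either order. We write $\operatorname{dom}f=\{f<\infty\}$.

A set $A$ is *absorbing* if every vector $w$ satisfies $tw\in A$ for some $t>0$. The intrinsic core $\operatorname{icor}A$ of a convex set $A$ consists of those $a\in A$ such that $A-a$ is absorbing in the direction space of the affine hull of $A$. The gauge of $A$ is $j_A(x)=\inf\{\alpha>0;\ x\in\alpha A\}$, and we put

$$h_A(y)=\inf_{x\in A}\langle x,y\rangle .$$

As usual $\inf\emptyset=+\infty$, and a supremum of $h_A-F$ is taken over $\operatorname{dom}F$. A *solution* of an optimization problem is an optimal point at which the objective is finite.

The proofs quote only three textbook facts [9, Chapter 3].

- **(F1)** Every sublinear function $p:V\to\mathbb R$ dominates a linear form.
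- **(F2)** If $E$ and $E_1$ are in separating duality, a $\sigma(E,E_1)$-closed convex set and a point outside it are strictly separated by an element of $E_1$.
- **(F3)** Closed balls in the dual of a normed space are weak* compact.

## 2. The abstract convex minimization problem

**2.1. Assumptions.** Let $\mathcal U_0$ be a vector space and $\mathcal L_0=\mathcal U_0^\sharp$. Let $\mathcal X_0$ and $\mathcal Y_0$ be in separating duality, let $T:\mathcal L_0\to\mathcal X_0$ be linear with adjoint $T^T:\mathcal Y_0\to\mathcal L_0^\sharp$, and let $C_0\subset\mathcal X_0$ be convex. The first two hypotheses are the following.

- $(H_\Phi)$ The function $\Phi:\mathcal U_0\to[0,\infty]$ is convex, $\Phi(0)=0$, $\operatorname{dom}\Phi$ is absorbing, and $\Phi$ does not vanish identically on any line through $0$.
- $(H_T)$ The adjoint $T^T$ is one-to-one and takes its values in $\mathcal U_0\subset\mathcal L_0^\sharp$.

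Put $\Lambda=\Phi\circ T^T$. The conjugates $\Phi^*$ on $\mathcal L_0$ and $\Lambda^*$ on $\mathcal X_0$ are nonnegative and vanish at $0$. Define

$$|u|_\Phi=\inf\{\alpha>0;\ \max(\Phi(u/\alpha),\Phi(-u/\alpha))\le1\},\qquad u\in\mathcal U_0,$$

and define $|\cdot|_\Lambda$ on $\mathcal Y_0$ by the same formula with $\Lambda$. These are gauges of symmetric convex absorbing sets. The sets contain no line through $0$, because a convex function which is bounded on a line is constant on it. Hence both gauges are norms.

Let $\mathcal U_1$ and $\mathcal Y_1$ be the completions of $\mathcal U_0$ and $\mathcal Y_0$. Let $\mathcal L\subset\mathcal L_0$ and $\mathcal X\subset\mathcal X_0$ be the subspaces of continuous forms. Their elements extend uniquely to the completions, and their dual norms are written $\|\cdot\|$. The last hypothesis is

- $(H_C)$ The set $C=C_0\cap\mathcal X$ is $\sigma(\mathcal X,\mathcal Y_1)$-closed.

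**2.2. The operator $T$ is a restriction.** By $(H_T)$ we may identify $\mathcal Y_0$ with the subspace $T^T\mathcal Y_0$ of $\mathcal U_0$. Then

$$T\ell=\ell|_{\mathcal Y_0},\qquad \Lambda=\Phi|_{\mathcal Y_0},\qquad |\cdot|_\Lambda=|\cdot|_\Phi\ \text{ on }\mathcal Y_0 .$$

We write $|\cdot|$ for both norms. Every linear form on $\mathcal Y_0$ extends to $\mathcal U_0$, so $\mathcal X_0=\mathcal Y_0^\sharp$ and $\mathcal X$ is the whole topological dual of $\mathcal Y_0$. The completion $\mathcal Y_1$ is the closure of $\mathcal Y_0$ in $\mathcal U_1$. For $\ell\in\mathcal L$ we have $T\ell\in\mathcal X$, and $T\ell=\ell$ on $\mathcal Y_1$.

Let $\mathcal U_2=\mathcal L^\sharp\supset\mathcal U_1$ and $\mathcal Y_2=\mathcal X^\sharp\supset\mathcal Y_1$, and let $T^*:\mathcal Y_2\to\mathcal U_2$ be the adjoint of $T:\mathcal L\to\mathcal X$. On $\mathcal Y_1$, the map $T^*$ is the inclusion $\mathcal Y_1\subset\mathcal U_1$. These observations contain [3, Lemma 3.1].

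**2.3. The optimization problems.** Define

$$\begin{aligned}
\Phi_0(u)&=\sup_{\ell\in\mathcal L_0}\{\langle\ell,u\rangle-\Phi^*(\ell)\}, && u\in\mathcal U_0,\\
\bar\Phi(u)&=\sup_{\ell\in\mathcal L}\{\langle\ell,u\rangle-\Phi^*(\ell)\}, && u\in\mathcal U_2,\\
\bar\Lambda(y)&=\sup_{x\in\mathcal X}\{\langle x,y\rangle-\Lambda^*(x)\}, && y\in\mathcal Y_2,
\end{aligned}$$

and put $\Phi_1=\bar\Phi|_{\mathcal U_1}$, $\Lambda_0=\Phi_0|_{\mathcal Y_0}$ and $\Lambda_1=\Phi_1|_{\mathcal Y_1}$. The subdifferentials $\partial\bar\Phi$ and $\partial\bar\Lambda$ are taken in $\mathcal L$ and $\mathcal X$ respectively. The problems are

$$\begin{aligned}
&\text{minimize }\Phi^*(\ell)\text{ subject to }T\ell\in C_0, && \ell\in\mathcal L_0, && (P_0)\\
&\text{minimize }\Phi^*(\ell)\text{ subject to }T\ell\in C, && \ell\in\mathcal L, && (P)\\
&\text{maximize }h_{C_0}(y)-\Lambda_0(y), && y\in\mathcal Y_0, && (D_0)\\
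&\text{maximize }h_{C}(y)-\Lambda_1(y), && y\in\mathcal Y_1, && (D_1)\\
&\text{maximize }h_{C}(y)-\bar\Lambda(y), && y\in\mathcal Y_2. && (D_2)
\end{aligned}$$

**2.4. Statement of the results.**

**Theorem 2.1** (Dual equalities and primal attainment). *Assume $(H_\Phi)$ and $(H_T)$.*

(a) *For every $x\in\mathcal X_0$, $\ \inf\{\Phi^*(\ell);\ \ell\in\mathcal L_0,\ T\ell=x\}=\Lambda^*(x)$.*

(b) *The problems $(P_0)$ and $(P)$ have the same value and the same solutions.*

*Assume also $(H_C)$.*

(c) *$\inf(P_0)=\inf(P)=\sup(D_1)=\inf_{C_0}\Lambda^*\in[0,\infty]$.*

(d) *If this value is finite, $(P_0)$ has a solution in $\mathcal L$. In this case every minimizing sequence has $\sigma(\mathcal L,\mathcal U_1)$-cluster points, and all of them are solutions.*

(e) *If $C_0$ is $\sigma(\mathcal X_0,\mathcal Y_0)$-closed, then $\inf(P_0)=\sup(D_0)$.*

**Theorem 2.2** (Dual attainment). *Assume $(H_\Phi)$, $(H_T)$ and $(H_C)$. Then $\inf(P)=\sup(D_2)$. If moreover*

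$$C_0\cap\operatorname{icor}\operatorname{dom}\Lambda^*\neq\emptyset,\tag{1}$$

*then $(D_2)$ has a solution, and every solution $\bar y$ has the following properties.*

(a) *$\bar y$ belongs to the $\sigma(\mathcal Y_2,\mathcal X)$-closure of $\operatorname{dom}\Lambda$.*

(b) *$T^*\bar y$ belongs to the $\sigma(\mathcal U_2,\mathcal L)$-closure of $T^T(\operatorname{dom}\Lambda)$.*

(c) *Let $x_o\in C_0\cap\operatorname{icor}\operatorname{dom}\Lambda^*$ and $D=\{x\in\mathcal X;\ \Lambda^*(x_o+x)\le\Lambda^*(x_o)+1\}$. Then*

$$-[1+\Lambda^*(x_o)]\,j_{-D}(x)\le\langle\bar y,x\rangle\le[1+\Lambda^*(x_o)]\,j_D(x),\qquad x\in\mathcal X.\tag{2}$$

*In particular, at $0$ the form $\bar y$ is $j_D$-upper semicontinuous and $j_{-D}$-lower semicontinuous.*

**Theorem 2.3** (Dual representation of the minimizers). *Assume $(H_\Phi)$, $(H_T)$ and $(H_C)$. Under (1), both $(P_0)$ and $(D_2)$ have solutions. With or without (1), a pair $(\bar\ell,\bar y)\in\mathcal L_0\times\mathcal Y_2$ solves $(P_0)$ and $(D_2)$ if and only if*

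(a) *$\bar x:=T\bar\ell\in C$,*

(b) *$\langle\bar y,\bar x\rangle\le\langle\bar y,x\rangle$ for all $x\in C$,*

(c) *$\bar\ell\in\partial\bar\Phi(T^*\bar y)$.*

*For such a pair, $\bar x$ minimizes $\Lambda^*$ on $C_0$, $\ \bar x\in\partial\bar\Lambda(\bar y)$, and*

$$\Phi^*(\bar\ell)+\bar\Phi(T^*\bar y)=\langle\bar x,\bar y\rangle=\Lambda^*(\bar x)+\bar\Lambda(\bar y).\tag{3}$$

Corollary 3.5 of [3] is the special case where $\mathcal Y_0=\mathcal U_0$ and $T$ is the identity of $\mathcal L_0$.

## 3. A sandwich lemma

**Lemma 3.1.** *Let $f,g:V\to(-\infty,\infty]$ be convex functions on a vector space, and let $r\in\mathbb R$ satisfy $f+g+r\ge0$. Suppose that $\operatorname{dom}f-a$ is absorbing for some $a\in\operatorname{dom}g$. Then there is $\ell\in V^\sharp$ such that*

$$\langle\ell,u-v\rangle\le f(u)+g(v)+r,\qquad u,v\in V.$$

*Proof.* Let $K\subset V\times\mathbb R$ consist of all $t\,(u-v,s)$ with $t>0$, $u,v\in V$ and $s\ge f(u)+g(v)+r$. This is the cone generated by a convex set, so it is stable under sums and positive multiples. Put

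$$p(w)=\inf\{s;\ (w,s)\in K\}.$$

Taking $v=a$ and $u=a+w/t\in\operatorname{dom}f$ shows that $p(w)<\infty$ for every $w$. Since $f+g+r\ge0$, the relation $(0,s)\in K$ implies $s\ge0$. Hence $(w,s)\in K$ and $(-w,s')\in K$ imply $s\ge-s'$, and $p(w)>-\infty$.

Thus $p$ is real valued, and it is sublinear by the stability of $K$. By (F1) there is a linear form $\ell\le p$. Finally, $p(u-v)\le f(u)+g(v)+r$. $\square$

## 4. The proofs of the results of Section 2

Throughout, $(H_\Phi)$ and $(H_T)$ hold and we use the identification of Section 2.2. By Young's inequality we mean the inequality contained in the definition of a conjugate.

**4.1. Elementary bounds.**

**Lemma 4.1.**

(a) *$\operatorname{dom}\Phi^*\subset\mathcal L$, with $\|\ell\|\le1+\Phi^*(\ell)$. Likewise $\operatorname{dom}\Lambda^*\subset\mathcal X$.*

(b) *$\bar\Phi$ is convex and nonnegative, $\bar\Phi(0)=0$, and $\bar\Phi=\Phi_0\le\Phi$ on $\mathcal U_0$.*

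(c) *$\Phi\le1$ on the open unit ball of $\mathcal U_0$, and $\Phi_1\le1$ on that of $\mathcal U_1$.*

*Proof.* If $u\in\mathcal U_0$ and $|u|<1$, then $\Phi(u)\le1$ by convexity, so $\langle\ell,u\rangle\le1+\Phi^*(\ell)$. This gives (a), the argument for $\Lambda$ being the same. By (a), $\langle\ell,u\rangle-\Phi^*(\ell)\le1$ whenever $\ell\in\mathcal L$, $u\in\mathcal U_1$ and $|u|<1$, which completes (c). Statement (b) follows from (a), from $\Phi^*\ge0=\Phi^*(0)$ and from Young's inequality. $\square$

**4.2. Dual equalities and primal attainment.**

**Proposition 4.2.** *Consider either of the following cases:*

(i) *$(U,Y,F)=(\mathcal U_0,\mathcal Y_0,\Phi)$, and $B\subset\mathcal X_0$ is convex and $\sigma(\mathcal X_0,\mathcal Y_0)$-closed;*

(ii) *$(U,Y,F)=(\mathcal U_1,\mathcal Y_1,\Phi_1)$, and $B\subset\mathcal X$ is convex and $\sigma(\mathcal X,\mathcal Y_1)$-closed.*

*Then*

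$$\inf\{\Phi^*(\ell);\ \ell\in\mathcal L,\ T\ell\in B\}=\sup_{y\in Y}\{h_B(y)-F(y)\},$$

*and the infimum is attained when it is finite.*

*Proof.* Call $d$ the supremum. If $\ell\in\mathcal L$ and $T\ell\in B$, then $h_B(y)-F(y)\le\langle\ell,y\rangle-F(y)\le\Phi^*(\ell)$. So the infimum is at least $d$, and we may assume $d<\infty$. Taking $y=0$ shows that $B\ne\emptyset$ and $d\ge0$.

Apply Lemma 3.1 on $U$ with $f=F$, with $g=-h_B$ on $Y$ and $g=+\infty$ elsewhere, and with $r=d$, $a=0$. The domain of $F$ is absorbing by Lemma 4.1-(c). We obtain $\ell\in U^\sharp$ such that

$$[\langle\ell,u\rangle-F(u)]+[h_B(y)-\langle\ell,y\rangle]\le d,\qquad u\in U,\ y\in Y.$$

With $y=0$ this reads $\ell\le d+F$. As $F\le1$ on the open unit ball, $\ell\in\mathcal L$. As $F\le\Phi$ on $\mathcal U_0$, $\Phi^*(\ell)\le d$.

Now take $u=0$, replace $y$ by $ty$ and let $t\to\infty$. This gives $h_B(y)\le\langle T\ell,y\rangle$ for all $y\in Y$. By (F2), $T\ell\in B$. $\square$

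*Proof of Theorem 2.1.* Statement (b) holds because $\operatorname{dom}\Phi^*\subset\mathcal L$ and $T\mathcal L\subset\mathcal X$. Statement (a) is case (i) with $B=\{x\}$, and it implies $\inf(P_0)=\inf_{C_0}\Lambda^*$. Case (ii) with $B=C$ gives the rest of (c) and the attainment in (d).

For (e), case (i) with $B=C_0$ and the inequality $\Lambda_0\le\Lambda$ give $\inf(P_0)\le\sup(D_0)$. Conversely, $h_{C_0}(y)-\Lambda_0(y)\le\langle\ell,y\rangle-\Phi_0(y)\le\Phi^*(\ell)$ whenever $T\ell\in C_0$.

Finally, let the value be finite. By Lemma 4.1-(a), a minimizing sequence eventually stays in a ball of $\mathcal L$, so it has cluster points by (F3). The function $\Phi^*$ is $\sigma(\mathcal L,\mathcal U_1)$-lower semicontinuous, as a supremum of continuous affine functions. The set $\{\ell\in\mathcal L;\ T\ell\in C\}$ is $\sigma(\mathcal L,\mathcal U_1)$-closed, by $(H_C)$ and $\mathcal Y_1\subset\mathcal U_1$. Hence every cluster point is a solution. $\square$

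**4.3. The extended dual equality.** From now on $(H_C)$ holds, and we write $m=\inf(P)=\inf_C\Lambda^*$. In the definition of $\bar\Phi(T^*y)$, take the supremum first over the $\ell$ with a given image $T\ell=x$. Theorem 2.1-(a) yields

$$\bar\Phi(T^*y)=\bar\Lambda(y),\qquad y\in\mathcal Y_2.\tag{4}$$

In particular $\bar\Lambda=\Lambda_1$ on $\mathcal Y_1$, so that $\sup(D_2)\ge\sup(D_1)=m$. On the other hand, if $\ell\in\mathcal L$, $T\ell\in C$ and $y\in\operatorname{dom}\bar\Lambda$, then

$$h_C(y)-\bar\Lambda(y)\ \le\ \langle T\ell,y\rangle-\bar\Lambda(y)\ \le\ \Lambda^*(T\ell)\ \le\ \Phi^*(\ell).\tag{5}$$

Therefore $\sup(D_2)=m$.

**4.4. Dual attainment.** Condition (1) involves only the affine hull of $\operatorname{dom}\Lambda^*$, whereas Lemma 3.1 requires a set which is absorbing in the whole space. The next lemma shows that there is no difference.

**Lemma 4.3.** *The affine hull of $\operatorname{dom}\Lambda^*$ is $\mathcal X$.*

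*Proof.* Since $0\in\operatorname{dom}\Lambda^*\subset\mathcal X$, it suffices to write each $x\in\mathcal X$ with $\|x\|\le1$ as a difference of two points of $\operatorname{dom}\Lambda^*$.

Let $y\in\mathcal Y_0$. If $\alpha=1+\Lambda(y)+\Lambda(-y)$ is finite, then $\Lambda(\pm y/\alpha)\le1$ by convexity. So in all cases

$$\langle x,y\rangle\le|y|\le1+\Lambda(y)+\Lambda(-y).$$

Apply Lemma 3.1 on $\mathcal Y_0$ with $f=\Lambda$, $g(y)=\Lambda(-y)-\langle x,y\rangle$, $r=1$ and $a=0$. Writing $u=y$ and $v=-z$ in its conclusion, we obtain $x_1\in\mathcal Y_0^\sharp=\mathcal X_0$ such that

$$[\langle x_1,y\rangle-\Lambda(y)]+[\langle x_1-x,z\rangle-\Lambda(z)]\le1,\qquad y,z\in\mathcal Y_0.$$

Thus $\Lambda^*(x_1)+\Lambda^*(x_1-x)\le1$, and $x=x_1-(x_1-x)$ is the required decomposition. $\square$

*Proof of Theorem 2.2.* The dual equality was obtained at Section 4.3. Let $x_o\in C_0\cap\operatorname{icor}\operatorname{dom}\Lambda^*$. Then $x_o\in C$ and $m<\infty$, and $\operatorname{dom}\Lambda^*-x_o$ is absorbing in $\mathcal X$ by Lemma 4.3.

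Apply Lemma 3.1 on $\mathcal X$ with $f=\Lambda^*$, with $g=0$ on $C$ and $g=+\infty$ elsewhere, and with $r=-m$, $a=x_o$. We obtain $\bar y\in\mathcal Y_2$ such that

$$\langle\bar y,x\rangle-\Lambda^*(x)\le\langle\bar y,c\rangle-m,\qquad x\in\mathcal X,\ c\in C.\tag{6}$$

This says exactly that $\bar\Lambda(\bar y)<\infty$ and $h_C(\bar y)-\bar\Lambda(\bar y)\ge m$. So (6) characterizes the solutions of $(D_2)$, and one exists. Now let $\bar y$ be any solution.

(a) If $\bar y$ were outside the closure of $\operatorname{dom}\Lambda$, (F2) would provide $x\in\mathcal X$ and $\beta<\langle x,\bar y\rangle$ such that $\langle x,\cdot\rangle\le\beta$ on $\operatorname{dom}\Lambda$. Since $\Lambda\ge0$, we would have $\Lambda^*(tx)\le t\beta$ for all $t>0$. Then $\bar\Lambda(\bar y)\ge t(\langle x,\bar y\rangle-\beta)\to\infty$, a contradiction.

(b) This follows from (a), because the adjoint $T^*$ is $\sigma(\mathcal Y_2,\mathcal X)$-$\sigma(\mathcal U_2,\mathcal L)$-continuous and agrees with $T^T$ on $\mathcal Y_0$.

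(c) For $x\in D$, inequality (6) at the points $x_o+x$ and $c=x_o$ gives

$$\langle\bar y,x\rangle\le\Lambda^*(x_o+x)-m\le\Lambda^*(x_o)+1.$$

The upper bound in (2) follows by homogeneity. The lower bound follows on replacing $x$ by $-x$. $\square$

**4.5. Dual representation of the minimizers.**

*Proof of Theorem 2.3.* Under (1) we have $m<\infty$, so solutions exist by Theorems 2.1-(d) and 2.2.

Next, for $\ell\in\mathcal L$ and $v\in\mathcal U_2$,

$$\ell\in\partial\bar\Phi(v)\iff\Phi^*(\ell)+\bar\Phi(v)=\langle\ell,v\rangle.\tag{7}$$

Indeed, the equality gives $\bar\Phi(u)\ge\langle\ell,u\rangle-\Phi^*(\ell)=\bar\Phi(v)+\langle\ell,u-v\rangle$ for all $u\in\mathcal U_2$. Conversely, write the subgradient inequality at the points $u\in\mathcal U_0$, where $\bar\Phi\le\Phi$. It gives $\Phi^*(\ell)\le\langle\ell,v\rangle-\bar\Phi(v)$, and the reverse inequality is Young's.

Each side of the equivalence in the theorem implies $\bar\ell\in\mathcal L$, $\bar x\in C$ and, in view of (4), $\bar\Lambda(\bar y)<\infty$. So (5) applies to $(\bar\ell,\bar y)$. Since $\inf(P)=\sup(D_2)$, the pair is optimal if and only if the three inequalities in (5) are equalities. The first is an equality if and only if (b) holds. By (4) and (7), the other two are both equalities if and only if (c) holds. This proves the equivalence.

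The same equalities give (3), and also $\Lambda^*(\bar x)=\Phi^*(\bar\ell)=m$, so that $\bar x$ minimizes $\Lambda^*$ on $C_0$. Finally, for every $y\in\mathcal Y_2$,

$$\bar\Lambda(y)\ge\langle\bar x,y\rangle-\Lambda^*(\bar x)=\bar\Lambda(\bar y)+\langle\bar x,y-\bar y\rangle,$$

that is, $\bar x\in\partial\bar\Lambda(\bar y)$. $\square$

**4.6. Two remarks on Lemma 4.3.** Neither remark is used above.

- We did not find this lemma stated in [3], but some such fact is needed, since an intrinsic core condition does not by itself give dual attainment. In $\mathbb R^2$, let $f(x)=x_1$ on the line $\{x_2=0\}$ and $f=+\infty$ elsewhere, and let $C$ be the closed unit disc centred at $(0,1)$. Then $0\in C\cap\operatorname{icor}\operatorname{dom}f$ and $\inf_Cf=0$. The dual objective $h_C-f^*$ is finite only when $y_1=1$, where it equals $y_2-\sqrt{1+y_2^2}<0$. So its supremum $0$ is not attained.

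- By the lemma, for any $x_o\in\operatorname{icor}\operatorname{dom}\Lambda^*$ the set $D$ of Theorem 2.2-(c) is absorbing in the Banach space $\mathcal X$. It is also convex and closed, so it is a neighbourhood of $0$ by Baire's theorem. Hence $\operatorname{icor}\operatorname{dom}\Lambda^*$ is the norm interior of $\operatorname{dom}\Lambda^*$ in $\mathcal X$. Under the hypotheses of Theorem 2.2, including (1), estimate (2) then places every solution of $(D_2)$ in the topological bidual of $\mathcal Y_1$. In [4, Theorem 2.17] this conclusion is drawn instead from a boundedness assumption on the level sets of $\Phi_1$.
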